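# Adaptive half-space mass: the optimal bias exponent for a fixed number of rounds at the contaminated Gaussian model

Claude

*Autonomous unpublished manuscript*

**Abstract** Half-space mass replaces the search over half-spaces in Tukey's depth by an average over half-spaces whose directions are drawn in advance. This paper asks how robust any method built from masses of half-spaces can be. The data follow $N(\mu,I_d)$, with $\|\mu\|\le d$, except for a known fraction $\epsilon<\frac12$ of arbitrary outliers. An estimator may request polynomially many half-space masses, each to inverse-polynomial accuracy, in $h$ rounds. For fixed $\epsilon$ and $h$, we prove that the least possible bias is $\epsilon\,d^{1/(2h)}$, up to polylogarithmic factors. The upper bound comes from *adaptive half-space mass*, a concave depth which learns the distribution of its directions. After $\lceil\log d\rceil$ rounds its median has bias $O(\epsilon)$, the order attained by Tukey's median. The lower bound allows unlimited computation, and it also covers shallow trees, shift-invariant kernels and low-dimensional projections. It shows that dimension-free bias needs $\Omega(\sqrt{\log d/\log\log d})$ rounds. The gap between this number and $\log d$ remains open.

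**Keywords** Half-space mass · Data depth · Robustness · Adaptivity · Statistical queries

## 1 Introduction

> "The most exciting feature of PP [projection pursuit] is that it is one of the very few multivariate methods able to bypass the 'curse of dimensionality' ..." - Peter Huber (1985)

Many data depth methods see a distribution only through the masses of half-spaces. Half-space depth (Tukey 1975) uses all of them. When a small fraction $\epsilon$ of a standard Gaussian is contaminated, its median moves by $O(\epsilon)$ in every dimension (Chen et al. 2018). Chen et al. (2015) sought a depth that is both robust and efficient. Their half-space mass averages over a batch of random half-spaces and stores only counts. It is concave, and its median is unique and has breakdown point $\frac12$.

A breakdown point of $\frac12$ says that the bias is finite, but not that it is small. The median of $L_2$ depth has this breakdown point, and its bias can be of order $\epsilon\sqrt d$ (Lai et al. 2016). Efficient estimators with dimension-free bias are now known (Diakonikolas et al. 2016, 2018), but they score and reweight whole data points. This leaves two questions. Can polynomially many half-space masses give the accuracy of Tukey's median? If so, how often must the half-spaces be chosen afresh?

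We study both questions for a contaminated $N(\mu,I_d)$ with $\|\mu\|\le d$ and a fixed, known $\epsilon<\frac12$. Estimators receive polynomially many masses, to inverse-polynomial accuracy, in $h$ rounds. We prove four results:

(i) Half-space mass remains concave, with a unique and maximally robust median, when its directions are drawn from a learned Gaussian distribution.

(ii) With $h$ rounds, this gives bias $O(\epsilon\,d^{1/(2h)})$. In particular, $\lceil\log d\rceil$ rounds give bias $O(\epsilon)$.

(iii) Every estimator with $h$ rounds has bias at least $\epsilon\,d^{1/(2h)}(\log d)^{-O(h)}$.

(iv) For fixed $h$, the exponent $1/(2h)$ cannot be lowered by using $\exp(d^{o(1)})$ queries, or arbitrary bounded functions of $d^{o(1)}$-dimensional projections.

Thus the optimal exponents are $\frac12,\frac14,\frac16,\dots$ The main technical contribution is the lower bound. It arranges the outliers in layers indexed by the factors of a tensor product, so that a round of queries can uncover only one layer.

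Section 2 defines the model and the method. Section 3 states the results and Sect. 4 proves them. Section 5 relates them to earlier work, Sect. 6 gives applications, Sect. 7 discusses limitations and Sect. 8 concludes.

## 2 Adaptive half-space mass

### 2.1 Definitions

Table 1 lists the notation.

**Table 1** Notations

| Symbol | Meaning |
|---|---|
| $h,\ t,\ \tau$ | Number of rounds, total number of queries, tolerance |
| $\lVert\cdot\rVert$ | Euclidean norm of a vector, operator norm of a matrix |
| $\langle x,y\rangle_A,\ \lVert y\rVert_A$ | $x^\top Ay$ and $(y^\top Ay)^{1/2}$ |
| $\mathcal A$ | Symmetric $d\times d$ matrices with $A\succeq I/d$ and $\operatorname{tr}A\le2$ |
| $r(y)$ | $(1+\lVert y\rVert_A^2)^{1/2}$, for the matrix $A$ in use |
| $N$ | A standard normal variable |
| $\delta_x$ | The point mass at $x$ |
| $W_1$ | Largest difference of expectations over 1-Lipschitz functions |

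We consider distributions on $\Re^d$, $d\ge2$, of the form (Huber 1964)

$$F=(1-\epsilon)G+\epsilon Q,\qquad G=\text{law of }\mu+Z. \tag{1}$$

Here $Q$ is arbitrary, $Z$ and $-Z$ have the same law, and $E[ZZ^\top]\preceq I$. Both $\epsilon\in(0,\frac12)$ and the law of $Z$ are known. The *Gaussian model* is the case $Z\sim N(0,I)$ and $\|\mu\|\le d$.

**Definition 1** A *half-space query* is the indicator of a half-space. A *query of rank $q$* is a Borel function $f(x)=f_0(\Pi x)$ with values in $[0,1]$, where $\Pi$ is an orthogonal projection of rank at most $q$. Any average of such functions with respect to a probability measure is also a query of rank $q$.

**Definition 2** An $(h,t,\tau)$-*estimator* is a randomized procedure which submits at most $t$ queries in $h$ batches and then outputs $T\in\Re^d$. Each batch may depend on the answers to earlier batches. A valid answer to $f$ is any number within $\tau$ of $E_Ff$. The estimator has *bias at most $b$* if $\|T-\mu\|\le b$ with probability at least $\frac23$, for every $(\mu,Q)$ in the Gaussian model and every rule giving valid answers.

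This is the statistical query model of Kearns (1998), with restrictions on the queries and on the number of rounds.

To motivate the next definition, project $X\sim F$ and a point $x$ onto a vector $\xi$. Split uniformly in an interval of length $\lambda$ covering the projections. The side containing $x$ has expected mass $1-E|\langle\xi,X-x\rangle|/\lambda$. Now use the same $\lambda$ for all directions, draw $\xi\sim N(0,A)$, and perturb the projection of $x$ by $N$. We have

$$E_{\xi,N}|\langle\xi,y\rangle+N|=\sqrt{2/\pi}\;r(y). \tag{2}$$

Letting $\lambda\to\infty$ after an increasing affine normalization gives the following depth.

**Definition 3** For $A\in\mathcal A$, the *half-space mass with direction matrix $A$* is

$$HM_A(x|F)=-E_F\big[r(X-x)-r(X)\big].$$

It is called *adaptive half-space mass* when $A$ is the output of Algorithm 1 below.

### 2.2 Implementation

Let $X,X'$ be independent with law $F$, and let $Z'$ be an independent copy of $Z$. The difference of two uncontaminated points has a known law, which does not involve $\mu$. Removing it leaves a probability measure,

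$$K=\frac{\text{law}(X-X')-(1-\epsilon)^2\,\text{law}(Z-Z')}{2\epsilon-\epsilon^2},\qquad\text{and we put}\qquad S(A)=E_{Y\sim K}\frac{YY^\top}{1+\|Y\|_A^2}. \tag{3}$$

A large eigenvalue of $S(A)$ marks a direction in which outliers still have influence. Algorithm 1 gives more weight to such directions.

**Algorithm 1**: Learning the direction matrix

**input**: $h$, $\epsilon$, the law of $Z$

**output**: $\bar A\in\mathcal A$

1. Set $B_1=I/d$.
2. For $j=1,\dots,h-1$:
   - Obtain a symmetric estimate $\tilde S_j$ of $S(B_j+I/d)$.
   - Replace its negative eigenvalues by zero and add $I$, giving $\hat S_j$.
   - Let $B_{j+1}$ be $\exp(\log B_j+\log\hat S_j)$ divided by its trace.
3. Return $\bar A=I/d+(B_1+\dots+B_h)/h$.

Each estimate $\tilde S_j$ costs one round. The last round estimates the depth itself. Put $\rho(s)=\sqrt{\pi/2}\,E|s+N|$.

**Algorithm 2**: Estimating the depth and its median

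**input**: $\bar A$, a number of directions $n$, a radius $L$

**output**: $T$

1. Draw $\xi_1,\dots,\xi_n$ independently from $N(0,\bar A)$.
2. Obtain a probability measure $\hat P_i$ estimating the law of $\langle\xi_i,X\rangle$, for each $i$.
3. Return an approximate maximizer, over $\|x\|\le L$, of the concave function
$$\widehat{HM}(x)=-\frac1n\sum_{i=1}^n\int\rho\big(s-\langle\xi_i,x\rangle\big)\,d\hat P_i(s).$$

### 2.3 Parameter setting

The parameter $h$ controls the bias, and values above $\lceil\log d\rceil$ do not improve its order. Any upper bound below $\frac12$ on the true contamination can serve as $\epsilon$.

Chen et al. (2015) work within a region covering the data. Since $Q$ is unrestricted here, we use a soft region. When only queries are available, both algorithms are applied to

$$F_L=\frac{\omega F}{\int\omega\,dF},\qquad \omega(x)=e^{-\|x\|^2/(2L^2)}, \tag{4}$$

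with $L$ of order $d/\epsilon$. The queries themselves are still half-space masses of $F$.

## 3 Properties of adaptive half-space mass

This section states the properties of the depth, the bound on its bias, and the lower bound for all estimators.

### 3.1 Concavity, unique median and breakdown point

**Theorem 1** *For every probability measure $F$ and every $A\in\mathcal A$, the function $HM_A(\cdot|F)$ is finite and strictly concave on $\Re^d$, and it has a unique maximizer. If fewer than $n$ points are added to a fixed dataset of $n$ points, the maximizer for the empirical measure stays in a bounded set. This holds however $A\in\mathcal A$ is chosen from the contaminated data.*

Nothing is assumed about the dimension of the support, so the depth also extends across dimension in the sense of Chen et al. (2015).

### 3.2 Bias after $h$ rounds

Fix $\epsilon_0<\frac12$. In this subsection and its proofs, $\epsilon\le\epsilon_0$, and $C$ denotes constants depending only on $\epsilon_0$.

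The first lemma is a version, for inexact inputs, of a bound of Lin et al. (2021).

**Lemma 1** *In model (1), suppose that each $\tilde S_j$ is within $1$ of $S(B_j+I/d)$ in Frobenius norm. Then $\|S(\bar A)\|\le3d^{1/h}$.*

The gradient of $HM_A(\cdot|F)$ at $c$ is $Ae(c)$, where $e(c)=E_F[(X-c)/r(X-c)]$.

**Lemma 2** *In model (1), let $A\in\mathcal A$ and $\|e(c)\|\le\epsilon(1-2\epsilon)/2$. Then*

$$\|c-\mu\|\le C\epsilon\big(1+\|S(A)\|^{1/2}\big).$$

**Lemma 3** *Let $L\ge1$, let $F$ be any probability measure with $\int\omega\,dF\ge\frac12$, and let $\ell$ be a unit vector. For $\eta,\beta\in(0,1)$, one random batch of half-space queries to $F$ yields a finitely supported probability measure within $W_1$-distance $\eta$ of the projection of $F_L$ onto $\ell$, with probability at least $1-\beta$. The number of queries, the inverse tolerance and the running time are polynomial in $d$, $L$, $1/\eta$ and $1/\beta$.*

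**Theorem 2**

*(a) In model (1), under the hypothesis of Lemma 1, the maximizer of $HM_{\bar A}(\cdot|F)$ is within $C\epsilon\,d^{1/(2h)}$ of $\mu$.*

*(b) In the Gaussian model, for every $h\ge1$, Algorithms 1 and 2 applied to $F_L$ can be implemented as an $(h,t,\tau)$-estimator with half-space queries and bias at most $C\epsilon\,d^{1/(2h)}$. Here $t$, $1/\tau$ and the running time are polynomial in $d$, $h$ and $1/\epsilon$.*

Running time is counted in real arithmetic operations.

### 3.3 A lower bound for all estimators

The next lemma reproduces the low moments of a point mass, in any direction, by a bounded reweighting of a single rotation-invariant distribution.

**Lemma 4** *Let $k\ge2$ be an integer and $\kappa=256k^8$. Let $U$ be uniform on $[-1,1]$, and let $g$ be an independent standard Gaussian vector of any dimension. For $|a|\le1/\kappa$ there is a function $\varphi_a$, polynomial in $a$, with $|\varphi_a|\le\kappa|a|$ and*

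$$E\big[\varphi_a(U,\langle g,v\rangle)\,p(Ug)\big]=p(av)-p(0)$$

*for every unit vector $v$ and every polynomial $p$ of degree at most $k$.*

**Theorem 3** *Let $h,t,q\ge1$, $0<\tau\le1$, $0<\epsilon<\frac12$ and $k=\lceil\log_2(10t/\tau)\rceil$. In the Gaussian model, every $(h,t,\tau)$-estimator with queries of rank $q$ has bias at least*

$$\frac{\epsilon\,d^{1/(2h)}}{\sqrt q\;k^{14h}}.$$

*The same bound holds, with $k=\lceil\log_2(10t)\rceil$, if each query instead names a projection $\Pi$ of rank at most $q$ and receives $\Pi X$ for a fresh independent $X\sim F$.*

### 3.4 The optimal exponent

**Corollary 1** *Fix $\epsilon\in(0,\frac12)$ and a sufficiently large constant $a$. Let $b_h(d)$ be the infimum of the bias, in the Gaussian model, over $h$-round estimators with half-space queries, $\tau\le1$ and $t/\tau\le d^a$. As $d\to\infty$,*

$$b_h(d)=\epsilon\,d^{(1+o(1))/(2h)}\qquad\text{whenever }h=o\big(\sqrt{\log d/\log\log d}\big).$$

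*Bias $O(\epsilon)$ is attained with $\lceil\log d\rceil$ rounds. Bias bounded independently of $d$ requires $\Omega(\sqrt{\log d/\log\log d})$ rounds.*

## 4 Proofs

The results are proved in the order in which they were stated.

### 4.1 Proof of Theorem 1

The function $r$ is 1-Lipschitz for $\|\cdot\|_A$, so $HM_A$ is finite. Its Hessian satisfies

$$A/r^3\preceq\nabla^2r=A/r-Ayy^\top A/r^3\preceq A, \tag{5}$$

so $HM_A$ is strictly concave.

Suppose the ball $\|X\|\le R$ has mass $p>\frac12$. On that ball $\|X\|_A\le2R$. Hence

$$-HM_A(x|F)\ge p(\|x\|_A-4R-1)-(1-p)\|x\|_A .$$

Since $HM_A(0|F)=0$, a unique maximizer exists, and its Euclidean norm is at most $\sqrt d\,(4R+1)/(2p-1)$. For the contaminated dataset, take a ball containing the original points. Then $p\ge n/(2n-1)$. ∎

### 4.2 Proof of Lemma 1

Write $A_j=B_j+I/d$. Removing negative eigenvalues is the Frobenius projection onto the positive semidefinite cone, which contains $S(A_j)$. Therefore

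$$S(A_j)\preceq\hat S_j\preceq S(A_j)+2I.$$

For the analysis only, set $\hat S_h=S(A_h)+I$ and define $B_{h+1}$ by the same update.

By (3), $\operatorname{tr}(B_jS(A_j))\le1$. The Golden–Thompson inequality states that $\operatorname{tr}e^{M+M'}\le\operatorname{tr}(e^Me^{M'})$ for symmetric $M,M'$. So each normalizing trace is at most $\operatorname{tr}(B_j\hat S_j)\le3$, and

$$\log B_{j+1}\succeq\log B_j+\log\hat S_j-(\log3)I.$$

Summing, and using $B_1=I/d$ and $B_{h+1}\preceq I$, gives

$$\frac1h\sum_{j=1}^h\log\hat S_j\preceq\log(3d^{1/h})\,I.$$

Let $H=(\frac1h\sum_j\hat S_j^{-1})^{-1}$. For a unit vector $u$, Jensen's inequality applied twice yields

$$u^\top H^{-1}u\ge\frac1h\sum_j e^{-u^\top(\log\hat S_j)u}\ge\frac1{3d^{1/h}}.$$

Thus $\|H\|\le3d^{1/h}$.

Given $v$, put $v_j=\hat S_j^{-1}Hv$. The $v_j$ average to $v$, and the $A_j$ average to $\bar A$. By Cauchy–Schwarz,

$$\frac{\langle y,v\rangle^2}{1+\|y\|_{\bar A}^2}\le\frac1h\sum_j\frac{\langle y,v_j\rangle^2}{1+\|y\|_{A_j}^2}.$$

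Integrating with respect to $K$ gives $v^\top S(\bar A)v\le\frac1h\sum_jv_j^\top\hat S_jv_j=v^\top Hv$. ∎

### 4.3 Proof of Lemma 2

Write $c-\mu=\Delta b$, with $\|b\|_A=1$. We may assume $\Delta>0$. Note that $E\|Z\|_A^2\le2$.

*Error in the norm $\|\cdot\|_A$.* Define

$$u(s)=E\frac{\langle b,sb-Z\rangle_A}{r(sb-Z)}.$$

Symmetry gives $u(0)=0$. By (5) and Jensen's inequality,

$$u'(s)\ge E\,r(sb-Z)^{-3}\ge(3+s^2)^{-3/2}. \tag{6}$$

Let $s>0$ and $w=\|Z\|_A$. If $w\le s$, the ratio defining $u$ is at least $(s-w)/(1+s+w)\ge1-(1+2w)/s$. The last bound also holds if $w>s$, because the ratio is at least $-1$. Therefore $u(s)\ge1-4/s$.

Take the $A$-inner product of $e(c)$ with $b$. Each outlier contributes at most $1$ in absolute value, so

$$(1-\epsilon)u(\Delta)\le\epsilon+\|e(c)\|_A\le2\epsilon(1-\epsilon).$$

Thus $u(\Delta)\le2\epsilon$. This gives first $\Delta\le4/(1-2\epsilon)$, and then $\Delta\le C\epsilon$ by (6).

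*Error in the Euclidean norm.* Let $W=E_F[1/r(X-c)]$. Jensen's inequality gives $W\ge\frac12(3+\Delta^2)^{-1/2}$. By the definition of $e(c)$,

$$W(c-\mu)=(1-\epsilon)E\frac{Z}{r(Z-\Delta b)}+\epsilon E_Q\frac{X-\mu}{r(X-c)}-e(c). \tag{7}$$

We have $E[Z/r(Z)]=0$, and $1/r$ is 1-Lipschitz for $\|\cdot\|_A$. Testing against unit vectors and using $E[ZZ^\top]\preceq I$ shows that the first expectation in (7) has norm at most $\Delta$.

For the second, put $V=1+2\Delta^2+2\|Z\|_A^2$. The inequality $r(y-y')^2\le2r(y)^2r(y')^2$ gives

$$r(x-\mu-Z)^2\le2\,r(x-c)^2\,V.$$

Since $V$ is even in $Z$, for every $x$ and every unit vector $v$,

$$E_Z\frac{\langle v,x-\mu-Z\rangle^2}{r(x-\mu-Z)^2}\ge\frac{\langle v,x-\mu\rangle^2}{2r(x-c)^2}\,E\frac1V\ge\frac{\langle v,x-\mu\rangle^2}{(10+4\Delta^2)\,r(x-c)^2}.$$

In $K$, differences between one outlier and one uncontaminated point have total weight $2(1-\epsilon)/(2-\epsilon)\ge\frac23$. The integral of the left side over $x\sim Q$ is therefore at most $\frac32\|S(A)\|$. By Cauchy–Schwarz, the second expectation in (7) has norm at most $C\|S(A)\|^{1/2}$. Substitution in (7) completes the proof. ∎

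### 4.4 Proof of Lemma 3

*Estimating the characteristic function.* Let $\zeta\sim N(0,I/L^2)$ and $\lambda\in\Re$. Then

$$\omega(x)e^{i\lambda\langle\ell,x\rangle}=E_\zeta\,e^{i\langle\lambda\ell+\zeta,x\rangle}.$$

We replace $e^{is}$ by a function which vanishes at infinity. For $R\ge1$ let $\chi(s)=e^{is-s^2/(2R^2)}$. Equivalently, $\chi(s)=Ee^{i(1+\theta)s}$ with $\theta\sim N(0,R^{-2})$. With $w=\|x\|/L$,

$$E_\zeta\,\chi(\langle\lambda\ell+\zeta,x\rangle)=E_\theta\exp\big(i(1+\theta)\lambda\langle\ell,x\rangle-(1+\theta)^2w^2/2\big).$$

On $|\theta|\le\frac12$, the $\theta$-derivative of the exponential has modulus at most

$$\big(|\lambda|Lw+\tfrac32w^2\big)e^{-w^2/8}\le C(1+|\lambda|L).$$

Also $P(|\theta|>\frac12)\le2/R$. Hence, uniformly in $x$,

$$\big|E_\zeta\,\chi(\langle\lambda\ell+\zeta,x\rangle)-\omega(x)e^{i\lambda\langle\ell,x\rangle}\big|\le C(1+|\lambda|L)/R.$$

The function $\chi$ is within $1/R$ of a bounded step function with polynomially many steps in $R$. For each $\zeta$, the expectation of this step function of $\langle\lambda\ell+\zeta,X\rangle$ is a linear combination of half-space masses. Average over independent draws of $\zeta$, apply Hoeffding's inequality, and divide by the estimate at $\lambda=0$.

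It follows that one batch estimates the characteristic function of $P$, the projection of $F_L$. It does so to any inverse-polynomial accuracy, at polynomially many frequencies of polynomial size.

*Recovering the projection.* From (4), $E_{F_L}\|X\|^2\le2L^2$. Fix an integer $M\ge L$. Estimate the characteristic function to within $L^2/M^2$ at the frequencies $\pi j/(2M)$, $|j|\le M^4$.

By linear programming, find a probability measure $\hat P$ on a grid in $[-M,M]$ with two properties. Its second moment is at most $2L^2$, and it matches the real and imaginary parts of the estimates to within $6L^2/M^2$. A grid of polynomial size admits a solution. Indeed, rounding $P$ toward zero onto the grid changes its characteristic function at $\lambda$ by at most $4L^2/M^2$ plus $|\lambda|$ times the mesh.

Let $f$ be 1-Lipschitz with $f(0)=0$. Reflect its restriction to $[-M,M]$ to obtain a 1-Lipschitz function $f^\circ$ of period $4M$. Then $|f(s)-f^\circ(s)|\le2s^2/M$. By Parseval's identity, the Fourier coefficients of $f^\circ$ satisfy $\sum_jj^2|c_j|^2\le M^2$. Hence

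$$\sum_{j\ne0}|c_j|\le CM,\qquad\sum_{|j|>M^4}|c_j|\le C/M.$$

Together these bounds give $|\int f\,d(\hat P-P)|\le CL^2/M$. Take $M\ge CL^2/\eta$. ∎

### 4.5 Proof of Theorem 2

Part (a) follows from Lemmas 1 and 2, since $e(c)=0$ at the maximizer. We prove (b).

*The soft region.* Let $L=C_0d/\epsilon$ and $\sigma^2=(1+L^{-2})^{-1}$. The measure $\omega N(\mu,I)$ is a multiple of $N(\sigma^2\mu,\sigma^2I)$, and its mass is at least $1-d^2/L^2$. So $F_L$ has the form (1), with center $\sigma^2\mu$, noise law $N(0,\sigma^2I)$ and contamination $\tilde\epsilon=\epsilon+d^2/L^2$.

For $C_0$ large in terms of $\epsilon_0$,

$$\tilde\epsilon\le\min\{2\epsilon,\ \tfrac14+\tfrac12\epsilon_0\},\qquad\|\sigma^2\mu-\mu\|\le\epsilon.$$

From now on $K$, $S$, $e$ and $HM_A$ refer to $F_L$ and these parameters.

*Rounds $1,\dots,h-1$.* Define

$$\gamma(s)=\int_0^\infty e^{-u^2/2}\,\frac{1-\cos su}{u}\,du .$$

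Then $\gamma(0)=0$, $|\gamma'|\le\sqrt{\pi/2}$ and

$$E\gamma''(wN)=\int_0^\infty ue^{-u^2(1+w^2)/2}\,du=\frac1{1+w^2}.$$

For $z\sim N(0,I)$, Gaussian integration by parts gives

$$E\big[(zz^\top-I)\,\gamma(\langle z,b\rangle)\big]=\frac{bb^\top}{1+\|b\|^2}.$$

Put $J(\xi)=E_K\,\gamma(\langle\xi,Y\rangle)$ and take $b=A^{1/2}Y$. We obtain

$$S(A)=A^{-1/2}\,E_z\big[(zz^\top-I)\,J(A^{1/2}z)\big]\,A^{-1/2}. \tag{8}$$

By (3), $J(\xi)$ is determined by the projection of $F_L$ onto $\xi$ and the known noise law. If the projection onto $\xi/\|\xi\|$ is known within $\eta$ in $W_1$, then $J(\xi)$ is known within $C\eta\|\xi\|/\epsilon$.

Moreover $|J(\xi)|\le CL\|\xi\|/\epsilon$ and $\|A^{-1}\|\le d$. The random matrix in (8) thus has polynomially bounded second moment. By Chebyshev's inequality and Lemma 3, polynomially many draws of $z$ estimate $S(A)$ within Frobenius distance $1$, with failure probability at most $1/(20h)$. All the queries fit in one batch. Lemma 1 then gives $\|S(\bar A)\|\le3d^{1/h}$.

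*Round $h$.* By (2), the function

$$z\mapsto-E_{F_L}\,\rho(\langle\bar A^{1/2}z,X-x\rangle)$$

has Gaussian mean $HM_{\bar A}(x)$, up to a constant independent of $x$. For $\|x\|\le L$ it is $CL$-Lipschitz. By Gaussian concentration, an average of $n$ independent copies deviates from its mean by more than $\eta$ with probability at most $2\exp(-n\eta^2/(CL^2))$.

As a function of $x$, this average has Lipschitz constant at most $\frac2n\sum_i\|\xi_i\|$. This is at most $C$ with probability $0.99$. Take a union bound over a net of the ball, and apply Lemma 3 to the $n$ directions. At cost polynomial in $d$, $L$ and $1/\eta$, and with probability $0.95$, $\widehat{HM}$ is within $\eta$ of $HM_{\bar A}$ plus a constant throughout the ball.

By part (a), the ball contains the true maximizer if $C_0$ is large. Projected gradient ascent maximizes $\widehat{HM}$ over the ball to within $\eta$ in polynomial time. Its output satisfies $HM_{\bar A}(T)\ge\max HM_{\bar A}-3\eta$. On the other hand, (5) gives

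$$HM_{\bar A}(T+e(T))\ge HM_{\bar A}(T)+\tfrac12\|e(T)\|_{\bar A}^2.$$

Therefore $\|e(T)\|^2\le6d\eta$. Take $\eta=\epsilon^2/(Cd)$ and apply Lemma 2. The total failure probability is at most $0.1$. ∎

### 4.6 Proof of Lemma 4

Markov's inequality states that $\|p'\|_\infty\le k^2\|p\|_\infty$ on $[-1,1]$ for univariate polynomials of degree at most $k$. Hence $|p|\ge\|p\|_\infty/2$ on a subinterval of length $1/(2k^2)$, and so $\|p\|_\infty\le8k^2E|p(U)|$.

For $1\le i\le k$, the coefficient of $u^i$ in $p$ therefore has absolute value at most

$$k^{2i}\|p\|_\infty\le(8k^4)^i\,E|p(U)|.$$

By the Hahn–Banach theorem there are functions $w_i$ on $[-1,1]$ with

$$|w_i|\le(8k^4)^i,\qquad E[w_i(U)U^l]=\mathbf 1\{l=i\}\quad(0\le l\le k).$$

Let $\phi$ be the standard normal density. Put $b_i=w_i/(2\phi)$ on $[-1,1]$, and $b_i=0$ elsewhere. Then $|b_i|\le3(8k^4)^i$, and $E[b_i(N)N^l]=\mathbf 1\{l=i\}$ for $0\le l\le k$. Define

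$$\varphi_a(u,s)=\sum_{i=1}^ka^i\,w_i(u)\,b_i(s).$$

Its absolute value is at most $3\sum_{i\ge1}(\kappa|a|/4)^i\le\kappa|a|$.

It suffices to check the identity for $p$ homogeneous of degree $l\le k$. For $l=0$ both sides vanish. For $l\ge1$, integrating over $U$ leaves $a^lE[b_l(\langle g,v\rangle)p(g)]$.

Write $g=Nv+g^\perp$, with independent summands. Given $g^\perp$, the quantity $p(g)$ is a polynomial in $N$ of degree at most $l$, and its coefficient of $N^l$ is $p(v)$. The result is $a^lp(v)=p(av)$. ∎

### 4.7 Proof of Theorem 3

The center will be a multiple of a random tensor $v_1\otimes\dots\otimes v_h$, with a random sign $v_{h+1}$. We arrange that round $j$ can be answered from $v_1,\dots,v_j$ alone. The sign is then never revealed.

**The contamination.** Let $m=\lfloor d^{1/h}\rfloor$, and identify $(\Re^m)^{\otimes h}\otimes\Re$ with a subspace of $\Re^d$. Choose independently $v_1,\dots,v_h$ uniform in $\{\pm m^{-1/2}\}^m$, and $v_{h+1}$ uniform in $\{\pm1\}$.

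With $\kappa$ as in Lemma 4, set

$$\alpha=\frac\epsilon h,\qquad s_1=\frac{\sqrt{m/q}}{2k^h},\qquad s_{j+1}=\frac{s_j}\kappa,\qquad \Delta=\frac{\alpha s_h}\kappa,\qquad\mu=\Delta\,v_1\otimes\dots\otimes v_{h+1}.$$

Then $\|\mu\|=\Delta\le d$.

Let $g_1,\dots,g_h\in\Re^m$ and $g_{h+1}\in\Re$ be standard Gaussian, and let $U$ be uniform on $[-1,1]$, all independent. For fixed $v=(v_1,\dots,v_{h+1})$ and $1\le j\le h$, let $\nu_j$ be the law of

$$Y_j=s_jU\;v_1\otimes\dots\otimes v_j\otimes g_{j+1}\otimes\dots\otimes g_{h+1}.$$

Define

$$\theta_j=\frac12\int_{-1}^1\varphi_{u/\kappa}\big(U,\langle g_{j+1},v_{j+1}\rangle\big)\,du\quad(j<h),\qquad \theta_h=\frac{1-\epsilon}\alpha\,\varphi_{\alpha/\kappa}(U,g_{h+1}v_{h+1}).$$

By Lemma 4, $|\theta_j|\le1$ and $E\theta_j=0$. So $\pi_j(B)=E[(1-\theta_j)\mathbf 1\{Y_j\in B\}]$ defines a probability measure. It satisfies $0\le\pi_j\le2\nu_j$ and depends only on $v_1,\dots,v_{j+1}$. Put

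$$\Lambda=(1-\epsilon)\delta_\mu+\alpha\sum_{i=1}^h\pi_i,\qquad\Lambda_j=\alpha\sum_{i<j}\pi_i+\alpha\nu_j+(1-j\alpha)\delta_0 .$$

Let $F$ and $F_j$ be their convolutions with $N(0,I)$. Then $F$ belongs to the Gaussian model with center $\mu$, and $F_j$ depends only on $v_1,\dots,v_j$.

**Each layer cancels the low moments of the next.** Let $p$ be a polynomial on $\Re^d$ of degree at most $k$, with $p(0)=0$. Apply Lemma 4 in tensor factor $j+1$, conditionally on the later Gaussian factors. This gives

$$\int p\,d\pi_j=\int p\,d\nu_j-\int p\,d\nu_{j+1}\quad(j<h),\qquad\alpha\int p\,d\pi_h=\alpha\int p\,d\nu_h-(1-\epsilon)p(\mu).$$

The sum over layers $j,\dots,h$ telescopes. Since both $\Lambda$ and $\Lambda_j$ have mass one,

$$\int p\,d\Lambda=\int p\,d\Lambda_j\qquad\text{for all }p\text{ of degree at most }k. \tag{9}$$

**A projection sees little beyond low moments.** Let $f(x)=f_0(\Pi x)\in[0,1]$, and put $\tilde f(y)=Ef(y+Z)$ with $Z\sim N(0,I)$. The function $\tilde f$ is smooth and depends only on $\Pi y$. For $\Pi y\ne0$, differentiating the Gaussian density gives

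$$\frac{d^{k+1}}{ds^{k+1}}\tilde f(sy)=\|\Pi y\|^{k+1}\,E\Big[f(sy+Z)\,\mathrm{He}_{k+1}\Big(\frac{\langle Z,\Pi y\rangle}{\|\Pi y\|}\Big)\Big].$$

Here $\mathrm{He}_{k+1}$ is the Hermite polynomial, with $E\,\mathrm{He}_{k+1}(N)^2=(k+1)!$. Therefore $\tilde f(y)$ differs from its degree-$k$ Taylor polynomial at zero by at most $\|\Pi y\|^{k+1}$. By (9), and since $\pi_i\le2\nu_i$ and $|\pi_j-\nu_j|\le\nu_j$,

$$|E_Ff-E_{F_j}f|\le\Gamma_j(\Pi):=(1-\epsilon)\|\Pi\mu\|^{k+1}+2\alpha\sum_{i=j}^h\int\|\Pi y\|^{k+1}\,d\nu_i(y). \tag{10}$$

Now fix $\Pi$ and $v_1,\dots,v_{j-1}$, and let $v_j,\dots,v_{h+1}$ be random. Let $Y$ be either $\mu$ or one of $Y_j,\dots,Y_h$. Each contains the independent factor $v_j$, whose covariance is $I/m$. Hence $E[YY^\top\mid U]\preceq(s_1^2/m)I$, and

$$E[\|\Pi Y\|^2\mid U]\le qs_1^2/m.$$

We use the hypercontractive inequality. A polynomial $P$ of degree at most $l$ in independent signs satisfies $\|P\|_{L^p}\le(p-1)^{l/2}\|P\|_{L^2}$ for $p\ge2$ (O'Donnell 2014, Theorem 9.21). By the central limit theorem, some of the signs may be replaced by standard Gaussians.

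Given $U$, each coordinate of $\Pi Y$ is such a polynomial, of degree at most $h+1$. Take $p=k+1$, and sum the squared coordinates by the triangle inequality in $L^{p/2}$. This yields

$$\big(E\|\Pi Y\|^{k+1}\big)^{1/(k+1)}\le k^{(h+1)/2}\,s_1\sqrt{q/m}\le\tfrac12 .$$

The weights in (10) sum to less than $2$. Consequently

$$E\big[\Gamma_j(\Pi)\mid v_1,\dots,v_{j-1}\big]\le2^{-k}. \tag{11}$$

By averaging, $E[\,|E_Ff-E_{F_j}f|\mid v_1,\dots,v_{j-1}]\le2^{-k}$ for every query $f$ of rank $q$ that is determined by $v_1,\dots,v_{j-1}$.

**One factor per round.** Fix the estimator's random bits. Consider the *ideal run*, in which each query $f$ of round $j$ receives the answer $E_{F_j}f$. By induction, the queries of round $j$ depend only on $v_1,\dots,v_{j-1}$. The output depends only on $v_1,\dots,v_h$. Changing $v_{h+1}$ replaces $\mu$ by $-\mu$, so in the ideal run

$$P(\|T-\mu\|<\Delta)\le\tfrac12.$$

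By (11) and Markov's inequality, the expected number of invalid answers in the ideal run is at most $t2^{-k}/\tau\le0.1$.

In the actual run, give the ideal answer whenever it is valid, and give $E_Ff$ otherwise. The two runs agree with probability at least $0.9$. Averaging over the random bits, there is a fixed $v$ for which $P(\|T-\mu\|<\Delta)\le0.6<\frac23$. The bias is therefore at least $\Delta$.

For queries which return projected observations, let the ideal run draw the observations of round $j$ from $F_j$. The bound (10) is uniform in $f_0$, so $\Gamma_j(\Pi)$ bounds the total variation distance between the two projected laws. Couple the actual and ideal observations one at a time. By (11), the runs differ with probability at most $t2^{-k}\le0.1$, and the same conclusion follows.

Finally, $k\ge4$ gives $\kappa\le k^{12}$ and $2\sqrt2\,h\le k^h$. Since $m\ge d^{1/h}/2$,

$$\Delta=\frac{\epsilon\sqrt{m/q}}{2h\,k^h\kappa^h}\ge\frac{\epsilon\,d^{1/(2h)}}{\sqrt q\,k^{14h}}.\qquad∎$$

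### 4.8 Proof of Corollary 1

For $h\le\lceil\log d\rceil$ and large $d$, the estimator of Theorem 2 satisfies $t/\tau\le d^a$ if $a$ is large enough. In Theorem 3 we have $q=1$ and $k=O(\log d)$. Hence

$$\frac{\log d}{2h}-O(h\log\log d)\le\log\frac{b_h(d)}\epsilon\le\frac{\log d}{2h}+O(1).$$

All three assertions follow. ∎

## 5 Relation to other robust location methods

Table 2 compares the methods in the Gaussian model, for small fixed $\epsilon$.

**Table 2** Access to the data and worst-case bias

| Method | Access to the data | Bias |
|---|---|---|
| Tukey's median (Chen et al. 2018) | All half-space masses | $O(\epsilon)$ |
| Filtering (Diakonikolas et al. 2018) | Whole data points | $O(\epsilon)$ |
| Half-space mass, as in Sect. 6.1 | One round, polynomial budget | At least $\epsilon\sqrt d\,(\log d)^{-O(1)}$ |
| Adaptive half-space mass | $h$ rounds, polynomial budget | $O(\epsilon\,d^{1/(2h)})$ |
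| Any estimator with half-space queries | $h$ rounds, polynomial budget | At least $\epsilon\,d^{1/(2h)}(\log d)^{-O(h)}$ |

**Upper bounds.** Bias $O(\epsilon)$ in polynomial time is due to Diakonikolas et al. (2018). Robust mean estimators with logarithmically or polylogarithmically many iterations were given by Lai et al. (2016), Dong et al. (2019) and Diakonikolas et al. (2022). Theorem 2 adds that half-space masses suffice, that the estimate can be the median of a concave depth, and that the exponent is optimal for this form of access at every fixed $h$.

The update in Algorithm 1 is the matrix version of Cover's (1984) iteration, introduced by Lin et al. (2021) for quantum state tomography. The Golden–Thompson argument and the averaging of iterates in Lemma 1 are theirs. We replace their convexity lemma by an elementary estimate. The matrix $S(A)$ is related to Tyler's (1987) scatter estimator. Spatial medians in a learned norm appear in Hettmansperger and Randles (2002).

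**Lower bounds.** Briend et al. (2023) show that the random Tukey depth of Cuesta-Albertos and Nieto-Reyes (2008) can need exponentially many directions to approximate Tukey's depth. Theorem 3 concerns the location estimate, and it permits any choice of directions and any use of the answers.

Moment matching along a hidden direction is a standard source of statistical query lower bounds (Diakonikolas et al. 2017). Diakonikolas et al. (2026) use it for robust confidence sets. Those bounds allow unrestricted adaptivity, under which the present problem is easy. Dagan and Feldman (2020) prove that interaction is needed for large-margin classification and certain convex learning problems. Revealing one hidden object per round is an idea from parallel optimization (Nemirovski 1994).

To our knowledge, the telescoping tensor construction and the resulting exponent for half-space queries are new.

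## 6 Applications

We apply the lower bound to existing kinds of method, and the upper bound to finite datasets.

### 6.1 Limits of methods based on projections

The following statements concern the Gaussian model.

*Half-space mass.* Suppose the training algorithm of Chen et al. (2015) draws its $t$ subsamples, each of size $\psi$, independently from $F$. It then sees $t\psi$ projected observations in one round. By Theorem 3, every location estimate computed from the trained model has bias at least $\epsilon\sqrt d/\lceil\log_2(10t\psi)\rceil^{14}$. Changing the split rule, or replacing the average by a minimum, cannot avoid this.

*Higher-level mass.* Chen et al. (2015) propose extending their method to the higher-level mass of Ting et al. (2013). A cell cut out by $q$ hyperplanes is a query of rank $q$. Consider polynomially many such cells, with $q=d^{o(1)}$, whose masses are given to inverse-polynomial tolerance. If the cells are chosen in advance, the bias is still at least $\epsilon\,d^{1/2-o(1)}$. If they are chosen in a fixed number $h$ of rounds, it is at least $\epsilon\,d^{1/(2h)-o(1)}$.

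*Kernels.* Let $\mathcal K$ be a real, continuous, positive definite function with $\mathcal K(0)=1$. By Bochner's theorem, $(1+\mathcal K(x-x_0))/2$ is an average of the functions $(1+\cos\langle\xi,x-x_0\rangle)/2$. It is therefore a query of rank one. Theorem 3 applies to estimators which query kernel means, even if they learn a new shift-invariant kernel in each round.

### 6.2 Robust location from counts

Half-spaces have VC dimension $d+1$. With probability $0.99$, a sample of size $O(d/\tau^2)$ from $F$ therefore gives valid answers to all half-space queries at once. The same dataset can be reused in every round.

In the Gaussian model, a polynomial-size sample spread across several sites thus yields error $O(\epsilon)$ after $\lceil\log d\rceil$ exchanges. In each exchange the sites report only how many of their points lie in specified half-spaces.

## 7 Discussion

We have not determined the exact number of rounds needed for dimension-free bias. The factor $k^{O(h)}$ in Theorem 3 has two sources. Each layer of outliers must be wider than the next, and a product of many Gaussian factors has heavy tails. We do not know whether an estimator can exploit either effect.

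The lower bound concerns approximate masses and fresh projected observations. It does not apply to exact counts on one reused dataset, from which whole points could be reconstructed. Nor does it apply to arbitrary functions of all $d$ coordinates.

The upper bound uses the law of the noise, and the depth is not affine invariant. The polynomial costs have not been optimized, and we make no claim about practical running time.

## 8 Conclusions

This paper gives three results for the contaminated Gaussian model with known covariance and polynomially many approximate half-space masses.

First, the optimal bias after a fixed number $h$ of rounds is $\epsilon\,d^{1/(2h)}$, up to polylogarithmic factors.

Second, half-space mass itself attains this rate once its directions are learned. It remains concave, and after logarithmically many rounds its median has bias of the same order as Tukey's median.

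Third, no fixed number of rounds gives dimension-free bias. This remains true when half-spaces are replaced by shallow trees, shift-invariant kernels or projections of dimension $d^{o(1)}$.
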